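# Counting the Local Minima of Shallow Univariate ReLU Networks: Input Spacing, Curvature, & Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentiable local minima of a shallow univariate ReLU network are linear splines that fit each piece of the data by least squares. We ask which features of a dataset produce them, and count the strict ones for $H$ breakpoints and $N$ datapoints. With freely spaced inputs, every partition of the data into pieces of at least two points can carry a minimum, which gives order $N^H$ of them. On a regular grid, a noiseless parabola gives about $5^H/(H+1)$, however large $N$ is. With Gaussian label noise and a target that has $H_*$ kinks ($H_*=\infty$ if it is curved), the count is $N^{K+o(1)}$ with high probability, where
$$K=\min\{\lfloor H/2\rfloor,\ \lfloor (H+2H_*)/3\rfloor\},$$
provided $K\ge1$. We prove this for every Lipschitz target when $H$ is even or $H\ge 4H_*$, and for generic targets otherwise. For affine targets we find the exact asymptotics of the mean count, which has order $N^{\lfloor H/3\rfloor}(\log N)^{H \bmod 3}$.

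## 1 Introduction

For smooth losses, under regularity conditions, a large sample has the same local minima as the population, up to small displacements [2]. Nonsmooth losses need not behave this way [3]. How many minima does a sample give a ReLU network? And do they come from the inputs, from the target, or from the noise?

The spline description of Sahs et al. [1] makes these questions concrete. Their Theorem 4 identifies critical points with partitions of the data whose Ordinary Least Squares (OLS) lines join continuously. They leave the number of such partitions open, and report simulations suggesting at least polynomial growth. Here we show that the answer depends sharply on the data. In particular, curvature and noise together produce many more minima than either does alone.

The joining criterion goes back to Hudson [4], and free-knot regression has long been known to have many stationary points [5]. Worst-case constructions exist for single neurons [6]. For univariate ReLU networks, previous work classifies the population critical points for affine targets [7], studies when a given activation region contains a minimum [8], and shows that most regions contain no bad minimum once the network is overparametrized [9]. To our knowledge, none of it determines the growth of the count for general $H$.

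**Main Contributions**

- *Input Spacing: Every Partition can be Critical.* One dataset attains the trivial upper bound for all widths at once.
- *Curvature without Noise: A Bounded Count.* For a parabola on a grid we list all the minima. Their number is exponential in $H$ and bounded in $N$.
- *Noisy Labels: A Growth Law.* Every second neuron multiplies the count by $N$ until the student is four times as wide as the teacher. After that, every third neuron does.
- *Noise without Curvature: Exact Asymptotics.* For affine targets we obtain the leading constant and the power of $\log N$ at every width.

## 2 Theoretical Results

### 2.1 Local Minima as Critical Partitions

Let $x_1<\dots<x_N$ have labels $y_n$. For $H\ge1$, consider
$$\hat f(x)=b_0+b_1x+\sum_{i=1}^H\mu_i(x-\beta_i)_+,\qquad \ell=\frac12\sum_{n=1}^N(\hat f(x_n)-y_n)^2,$$
with breakpoints $\beta_i$ and delta-slopes $\mu_i$. The linear term plays the role of the always-active neuron in [1, Theorem 4], and it makes the orientation of the other neurons irrelevant. Let $Z_H$ be the number of strict local minima of $\ell$ in these parameters that have no breakpoint on a datapoint, counted up to permutation of the neurons.

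A *partition* $\Pi=(L_0,\dots,L_H)$ divides the data into consecutive pieces of lengths $L_p\ge2$. *Cut* $j$ separates pieces $j-1$ and $j$, and its *gap* is the open interval between them. Let $\phi_p$ be the OLS line of piece $p$. There is a *crossing* at cut $j$ if $\phi_{j-1}-\phi_j$ has strictly opposite signs at the two ends of the gap. Call $\Pi$ *critical* if there is a crossing at every cut.

The following is a form of the criterion in [1, 4].

**Lemma 1.** *$Z_H$ is the number of critical partitions with $H$ cuts. The spline defined by such a partition is also realized by a local minimum of every wider network.*

### 2.2 Input Spacing: Every Partition can be Critical

**Theorem 1.** *Let $x_n=Q^n$ and $y_n=n$. If $Q$ is large enough in terms of $N$, then every partition is critical. Hence $Z_H=\binom{N-H-2}{H}$ for all $H\le N/2-1$.*

Thus continuity need not eliminate a single partition, even for the target $\log_Q x$. From here on we use the regular grid $x_n=n$.

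### 2.3 Curvature without Noise

**Theorem 2.** *Let $y_n=n^2$. A partition is critical if and only if $|L_j-L_{j-1}|\le2$ for all $j$. For $N\ge2(H+1)^2$,*
$$\Big|Z_H-\frac{5^H}{H+1}\Big|\le5^{(H-1)/2}.$$

### 2.4 Noisy Labels: A Growth Law

Let $f:[0,1]\to\mathbb R$ be Lipschitz, let $\sigma>0$, and take
$$y_n=f(n/N)+\sigma\xi_n,\qquad \xi_n\ \text{i.i.d. }\mathcal N(0,1).$$
A *kink* is a point of $(0,1)$ with no neighbourhood on which $f$ is affine. Let $H_*\in\{0,1,\dots,\infty\}$ be the number of kinks. When $H_*$ is finite, $f$ is a teacher network with $H_*$ breakpoints. Put
$$K\triangleq\min\{\lfloor H/2\rfloor,\ \lfloor(H+2H_*)/3\rfloor\}.$$
The width $H$ is fixed and $N\to\infty$. Constants $c,C>0$ may depend on $H,f,\sigma$.

**Theorem 3.** *For every Lipschitz target:*

*(a) $\mathbb E Z_H\le CN^{H/2}$.*

*(b) If $H_*<\infty$, then $\mathbb EZ_H\le CN^{\lfloor(H+2H_*)/3\rfloor}(\log N)^C$.*

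*(c) If $K\ge1$, then $Z_H\ge cN^K$ with probability tending to one. If also $1\le H_*\le H$, this many minima have loss at least $cN$ above that of the teacher.*

**Theorem 4.** *Suppose $K\ge1$. Then $\log Z_H/\log N\to K$ in probability in each of the following cases, where random coefficients are independent of the noise:*

*(i) $H$ is even, or $H\ge4H_*$.*

*(ii) $f$ is a teacher network with fixed kinks, whose vector of delta-slopes is drawn from a density.*

*(iii) $f(x)=f_0(x)+\lambda x^2$, where $f_0\in C^2[0,1]$ and $\lambda$ is drawn from a density. If $f_0$ is affine, $\lambda$ may instead be any nonzero constant.*

Table 1: The exponent $K$.

| $H$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| Affine target | 1 | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 4 |
| $H_*=1$ | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 4 | 4 | 4 |
| $H_*=2$ | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 4 | 5 | 5 |
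| Curved target | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 | 5 | 6 |

**Implications.** The minima in Theorem 3(c) consist of long OLS lines joined by tight clusters of breakpoints. Each cluster fits a few noisy labels and can sit in order $N$ places. Three breakpoints form a *spike*, which can join any two lines. Two breakpoints form a *ramp*, which needs a jump between the lines. A jump requires a line that misses the target, and each kink spoils one line, which has two ends. So there is room for $2H_*$ ramps, and every further cluster costs three neurons.

For a parabola the count is therefore bounded without noise and $N^{\lfloor H/2\rfloor+o(1)}$ with it. The noise alone gives only $N^{\lfloor H/3\rfloor+o(1)}$.

### 2.5 Noise without Curvature

Take two adjacent pieces of lengths $L,L'$ with standard normal labels, and place the zero line on both sides of them. Let $p(L,L')$ be the probability that all three crossings occur. The density of spikes is
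$$\gamma\triangleq\sum_{L,L'\ge2}p(L,L').$$

**Theorem 5.** *We have $0<\gamma<\infty$. Let $f$ be affine and write $H=3k+r$ with $r\in\{0,1,2\}$. Then*
$$\mathbb EZ_H\sim C_{k,r}\,\frac{(\gamma N)^k}{k!}\,(\log N)^r,$$
*where*
$$C_{k,0}=1,\qquad C_{k,1}=\frac{\sqrt3\,(k+1)}{\pi},\qquad C_{k,2}=\frac{3(k+1)^2}{2\pi^2}+\frac{k+1}{\sqrt3\,\pi}.$$
*If $r=0$, then also $Z_H/\mathbb EZ_H\to1$ in $L^1$.*

*Related Work.* For $H=1$, the quantity $\pi\,\mathbb EZ_1$ is the length of the curve of normalized hinge features, taken modulo affine functions. Such lengths are classical in Hotelling's approach to nonlinear regression [10, 11], and we do not regard that case as new. Ramps and spikes have no counterpart with one breakpoint.

**Conclusions.** For noisy labels, the growth exponent of the count depends on a generic target only through its number of kinks. Some cases remain open. For a nongeneric target and odd $H<4H_*$, Theorem 3 only places the exponent in $[K,K+\frac12]$. We have not counted minima with a breakpoint on a datapoint, nor treated widths that grow with $N$. The count also does not say how often gradient descent reaches these minima.

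## 3 Proofs of Theoretical Results

### 3.1 Local Minima as Critical Partitions

*Proof of Lemma 1.* At a minimum counted by $Z_H$, every $\mu_i$ is nonzero, the breakpoints are distinct, and every piece has at least two points. Otherwise we could keep all predictions fixed while moving $\beta_i$, trading delta-slope between two neurons, or rotating the line of one piece.

The derivatives in $\mu_i$ and $\beta_i$ vanish, so the residuals to the right of $\beta_i$ are orthogonal to $1$ and $x$. The derivatives in $b_0,b_1$ say the same of all the residuals. Taking differences shows that each piece is fitted by OLS. Consecutive lines have different slopes and meet inside the gap, so the partition is critical.

Conversely, the lines of a critical partition join into a spline. All nearby parameters give a function that is affine on each piece of data, so their loss is no smaller. This remains true after splitting a neuron into copies. At width $H$, equal loss forces the same lines, and hence the same parameters. □

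### 3.2 Noiseless Data

*Proof of Theorem 1.* Consider the piece with indices $a,\dots,b$ in the variable $u=x/x_b$. As $Q\to\infty$, its last input is $1$ and the others tend to $0$. The coefficients of its OLS line therefore converge to those of $m+(b-m)u$, where $m=(a+b-1)/2\le b-1$. The value of the line tends to $b$ at $x_b$ and to $+\infty$ at $x_{b+1}$.

If the next piece is $b+1,\dots,c$, its line tends to $(b+c)/2\ge b+1$ at both of these points. So there is a crossing for large $Q$, and there are only finitely many triples $(a,b,c)$. The binomial coefficient counts compositions of $N$ into $H+1$ parts of size at least two. □

On the regular grid, let $\Delta_j$ be the value of $\phi_{j-1}-\phi_j$ at the midpoint of gap $j$, and let $D_j$ be its slope. A crossing occurs exactly when
$$|\Delta_j|<\tfrac12|D_j|.\tag{1}$$

*Proof of Theorem 2.* A piece of length $L$ and centre $c$ has $x^2-\phi(x)=(x-c)^2-(L^2-1)/12$. For adjacent lengths $L,L'$, this gives
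$$|\Delta_j|=\tfrac16|L^2-L'^2|,\qquad |D_j|=L+L'.\tag{2}$$
So (1) says $|L-L'|<3$.

Differences $\eta_j=L_j-L_{j-1}\in\{-2,\dots,2\}$ determine integer lengths with sum $N$ exactly when $N+\sum_j j\eta_j\equiv0 \pmod{H+1}$. These lengths are at least $N/(H+1)-2H\ge2$. With $P(z)=z^{-2}+\dots+z^2$, the usual root-of-unity filter gives
$$Z_H=\frac1{H+1}\sum_{\omega^{H+1}=1}\omega^N\prod_{j=1}^HP(\omega^j).$$
Let $\omega$ have order $d$. The product of $|P(z)|=|1-z^5|/|1-z|$ over the $d$-th roots of unity $z\neq1$ is $0$ if $5\mid d$, and $1$ otherwise. So the term of $\omega$ has modulus at most $5^{(H+1)/d-1}$. The term $\omega=1$ equals $5^H$, and all others have $d\ge2$. □

### 3.3 The Probability that a Partition is Critical

Rescale the labels so that $\sigma=1$. A bar denotes a quantity computed from the mean labels. For a piece $p$ of length $L$ and centre $c$,
$$\phi_p(x)-\bar\phi_p(x)=\frac1{\sqrt L}\Big(g_{p1}+\kappa_Lg_{p2}\frac{x-c}{L/2}\Big),\qquad \kappa_L=\sqrt{\frac{3L^2}{L^2-1}}\in[\sqrt3,2],\tag{3}$$
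where the $g_p\in\mathbb R^2$ are independent standard Gaussian vectors. The adjacent gaps have midpoints $c\pm L/2$. Put $G_p=1+|g_p|$.

Order the pieces by length, breaking ties by position. Each cut is *owned* by the shorter of its two pieces. A piece is a *peak*, a *flank* or a *valley* according as it owns zero, one or two cuts. Ignoring flanks, peaks and valleys alternate, beginning and ending with a peak. If the owner of cut $j$ has length $L$, define the weight
$$w_j=\frac1L+\min\Big\{1,\ \sqrt L\,|\bar D_j|,\ \frac{|\bar D_j|}{|\bar\Delta_j|}\Big\},$$
where the minimum is $0$ if $\bar D_j=0$.

**Lemma 2.** *For all mean labels, all partitions and all $\nu\ge0$,*
$$\mathbb E\Big[[\![\Pi\text{ is critical}]\!]\prod_pG_p^\nu\Big]\le C_{H,\nu}\prod_jw_j.$$
*If the mean labels are affine across a valley and its two neighbours, the product of the valley's two weights may be replaced by $1/(LA)$. Here $L$ is the length of the valley and $A$ that of its shorter neighbour.*

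*Proof.* Fix a flank or valley of length $L$, and condition on all other pieces. Write $g,G$ for its variables, and $G'$ for the product of $G_q$ over its longer neighbours $q$. By (3), each cut $j$ that it owns satisfies
$$|\Delta_j-\bar\Delta_j|\le CL^{-1/2}GG',\qquad |D_j-\bar D_j|\le CL^{-3/2}GG'.\tag{4}$$

We claim that the vectors $g$ with $G\le i$ that give a crossing at $j$ lie in a strip of width $CiG'w_j$. Its normal is $(1,\pm\kappa_L)$, with the sign given by the side of the cut. We treat the three terms of the minimum in turn.

- Width $2i$ is always enough, since $|g|\le i$.
- By (1), (3) and (4), width $C(\sqrt L|\bar D_j|+iG'/L)$ is enough.
- The third term matters only if $|\bar\Delta_j|\ge|\bar D_j|>0$. Then (1) and (4) force $|\bar\Delta_j|\le CiG'L^{-1/2}$. So either no such $g$ exists, or $\sqrt L|\bar D_j|\le CiG'|\bar D_j|/|\bar\Delta_j|$ and the previous bound applies.

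For a flank, the admissible $g$ with $G\le i$ thus have area at most $Ci^2G'w_j$. For a valley the two strips are uniformly transversal, so the area is at most $Ci^2G'^2w_jw_{j+1}$. Now sum over the shells $i-1<G\le i$, using the Gaussian decay. The conditional expectation of any fixed power of $G$, restricted to crossings at the owned cuts, is at most $CG'^2$ times the product of their weights.

For the improved bound, subtract the affine mean. On the two gaps, the neighbouring lines are bounded by $R=CG'A^{-1/2}$, and their slopes by $R/L$. If both crossings occur, the valley's line has modulus at most $R$ at two points at least $L/2$ apart. Its slope is then at most $4R/L$, so (1) gives $|\Delta_j|,|\Delta_{j+1}|\le CR/L$. This confines $g$ to a set of area $CR^2/L\le CG'^2/(LA)$. Any fixed power of $G$ times the Gaussian density is bounded, which gives the improved estimate.

Finally, integrate out the pieces from shortest to longest. When a piece is reached, the only remaining factors that involve it are a power of its $G$ and the crossings it owns. Peaks contribute a constant. □

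**Lemma 3.** *Suppose the mean labels are an affine function plus a multiple of $(x-z)_+$, where $z$ is at distance $\delta\ge4$ from the midpoint of gap $j$. Then $|\bar D_j|\le6|\bar\Delta_j|/\delta$.*

*Proof.* By reflection, scaling and subtraction of an affine function, we may assume the following. The midpoint is $\frac12$, the right piece is $1,\dots,L$, the labels are $(x-z)_+$, and $z=\delta+\frac12$. The left line is zero. If $z\ge L$, so is the right line.

For an integer $z<L$, the labels have centre of mass $x^*=(2L+z+1)/3$. With $c=(L+1)/2$, the right line has positive slope and vanishes at
$$c-\frac{L^2-1}{12(x^*-c)}=\frac{(L+1)z}{L+2z-1}\ge\frac z3.$$
For general $z$, the line is a convex combination of those for $\lfloor z\rfloor$ and $\lceil z\rceil$. Hence $|\bar\Delta_j|/|\bar D_j|\ge\lfloor z\rfloor/3-\frac12\ge\delta/6$. □

### 3.4 Upper Bounds

*Proof of Theorem 3(a).* An OLS slope is a weighted average of chord slopes, so $|\bar D_j|\le C/N$. Thus $w_j\le Cw(L)$, where $w(L)=1/L+\sqrt L/N$. We have
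$$\sum_{L\le N}w(L)\le C\sqrt N,\qquad \sum_{L\le N}w(L)^2\le C.$$
Fix one of the finitely many orderings of the pieces. It has $m$ flanks, $v$ valleys and $v+1$ peaks, where $m+2v=H$. The length of the longest piece is determined by the others. Summing Lemma 2 over those gives $CN^{v+m/2}=CN^{H/2}$. □

*Proof of Theorem 3(b).* We identify a kink $\tau$ with the position $N\tau$. Call a cut *marked* if a kink lies in the interior of the interval spanned by its two pieces. Each kink marks at most two cuts. An unmarked cut has $w_j=1/L$. Call a flank or valley marked if it owns a marked cut, and fix both the ordering and the set of marked cuts.

Every unmarked valley has the improved weight $1/(LA)$. Transfer the factor $1/A$ to its shorter neighbour, and call that neighbour *charged*. Call an uncharged peak *free*. Now the weight of each piece is bounded by a function of its own length alone. Summing over that length gives

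- $O(N)$ for a free piece;
- $O(\sqrt N)$ for an uncharged marked flank;
- $O(\log N)$ for any other piece.

The longest piece is free, and we do not sum over it.

Let $m$ be the number of uncharged marked flanks. Among the stretches between consecutive free pieces, let $d$ contain a marked valley and let $s$ contain none. The total is at most $CN^e(\log N)^H$, where $e=d+s+m/2$.

A stretch of the second kind contains an unmarked valley, which charges a piece of that stretch. Either this piece is a flank, which owns a third cut, or it is a peak, and the stretch has a second valley. Counting all cuts, and then marked cuts, gives
$$2d+3s+m\le H,\qquad d+m\le2H_*.\tag{5}$$
Adding these yields $3e\le H+2H_*-m/2$.

Put $K'=\lfloor(H+2H_*)/3\rfloor$, so that $3e\le3K'+2-m/2$. Since $e-m/2$ is an integer, $e>K'$ is possible only if $m=1$, $e=K'+\frac12$, and equality holds in both parts of (5). It remains to save a factor $\sqrt N$ in this case.

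There are then $2H_*$ marked cuts, so each is marked by exactly one kink. Let $j$ be the cut owned by the uncharged marked flank, and let $\delta_j$ be the distance from its midpoint to the nearest kink. Lemma 3 gives
$$w_j\le\frac1L+\frac{C}{1+\delta_j}.\tag{6}$$
The first term sums to $O(\log N)$ in place of $O(\sqrt N)$.

For the second term, first fix the position of cut $j$. The length of the flank is then determined by the other lengths on its side. On the opposite side, the longest piece is free: it is a peak, and any valley next to it has both neighbours on that side. Its length is also determined by the others on its side. Summing over the remaining lengths gives $N^{d+s+(m-1)/2}$ up to logarithms. The sum of $1/(1+\delta_j)$ over the position of the cut is $O(\log N)$. So (6) lowers the exponent by $\frac12$, as required. □

### 3.5 The Lower Bound

For $a<b$, let $\phi_{ab}$ be the best affine approximation of $f$ in $L^2[a,b]$, and let $\rho_{ab}=f-\phi_{ab}$. Given $0=t_0<t_1<\dots<t_{K+1}=1$, the *jump* at $t_i$ is $\phi_{t_it_{i+1}}(t_i)-\phi_{t_{i-1}t_i}(t_i)$.

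**Lemma 4.** *If $d\le\min\{K,2H_*\}$, then on a nonempty open set of $(t_1,\dots,t_K)$, at least $d$ jumps are nonzero.*

*Proof.* Differentiating the normal equations gives $\int_a^b(\partial_b\phi_{ab})\,q=\rho_{ab}(b)q(b)$ for every affine $q$, and similarly in $a$. Hence
$$\partial_b[\phi_{ab}(a)]=-\frac{2\rho_{ab}(b)}{b-a},\qquad \partial_a[\phi_{ab}(b)]=\frac{2\rho_{ab}(a)}{b-a}.\tag{7}$$
We need two facts.

First, every neighbourhood of a kink contains an interval $[a,b]$ with $\rho_{ab}(a)\rho_{ab}(b)\ne0$. Indeed, if $\rho_{ab}(b)$ always vanished there, then $\phi_{ab}$ would not depend on $b$, and $f(b)=\phi_{ab}(b)$ would be affine. Once $\rho_{ab}(b)\neq0$, a small change of $b$ makes $\rho_{ab}(a)\ne0$ as well, by (7).

Second, if $f$ is not affine on $[a,b]$, then $\phi_{at}(t)\ne\phi_{tb}(t)$ for some $t\in(a,b)$. Otherwise the error $\int_a^t\rho_{at}^2+\int_t^b\rho_{tb}^2$, whose derivative is $\rho_{at}(t)^2-\rho_{tb}(t)^2$, would be constant. Letting $t\to a$ shows that it would equal $\int_a^b\rho_{ab}^2$. Uniqueness of the projection would give $\phi_{at}=\phi_{ab}$ for all $t$. Then $\int_a^t\rho_{ab}=0$ for all $t$, and $f$ would be affine.

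If $d$ is odd and $d<K$, replace $d$ by $d+1$. Choose $\lceil d/2\rceil$ kinks. Near the leftmost $\lfloor d/2\rfloor$ of them, take disjoint intervals from the first fact, and use their endpoints as $t_i$. If $d$ is even, put the remaining $t_i$ outside these intervals. If $d=K$ is odd, choose $t_K$ by applying the second fact to $[t_{K-1},1]$.

By (7), the jump at either end of a chosen interval has nonzero derivative with respect to the other end. So near this configuration it vanishes only on a closed, nowhere dense set. A small perturbation makes all the required jumps nonzero. □

*Proof of Theorem 3(c).* Let $d=\max\{0,3K-H\}$, so that $d\le\min\{K,2H_*\}$. Take $t_1,\dots,t_K$ from Lemma 4, avoiding the kinks if $H_*<\infty$. Write $H=h_1+\dots+h_K$, with $h_i=2$ at $d$ points of nonzero jump and $h_i\ge3$ at the others.

Let $u_i^-$ and $u_i^+$ be the values at $t_i$ of the two adjacent lines, minus $f(t_i)$. Choose a continuous piecewise linear $\psi_i$ with breakpoints $\frac12,\frac52,\dots,2h_i-\frac32$ and nonzero delta-slopes, equal to $u_i^-$ on the left and to $u_i^+$ on the right. This is possible for $h_i=2$ because $u_i^-\ne u_i^+$. For $h_i\ge3$, choose the interior values generically.

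Cut the labels $\psi_i(1),\dots,\psi_i(2h_i-2)$ into pieces of length two, and place them between the constant lines $u_i^\pm$. They give $h_i$ crossings. For some $\epsilon>0$, the crossings persist when these labels, and the values of the outer lines on the outer gaps, change by at most $2\epsilon$.

Call a block of $2h_i-2$ consecutive datapoints *good* if its noise is within $\epsilon$ of these labels. Fix a small $\eta>0$. Disjoint blocks are good independently, with a fixed positive probability. So with probability tending to one, there are at least $cN$ good blocks within distance $\eta N$ of each $Nt_i$.

Choose one for each $i$, and let the remaining data form $K+1$ long pieces. For small $\eta$ and large $N$, the target is within $\epsilon$ of $f(t_i)$ on block $i$. Likewise, the mean lines of the long pieces are within $\epsilon$ of $f(t_i)+u_i^\pm$ on its outer gaps. By (3) and a union bound over intervals, the noise in all long lines is uniformly $o(1)$ with probability tending to one. Every choice of good blocks is then a critical partition, so $Z_H\ge cN^K$.

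If $1\le H_*\le H$, one long piece contains a kink at distance at least $cN$ from its ends. Let $P$ project onto the vectors that are affine on each piece. Then $\|(I-P)\bar y\|^2$ is of order $N$. Twice the excess loss over the teacher is
$$\|(I-P)\bar y\|^2+2\langle(I-P)\bar y,\xi\rangle-\|P\xi\|^2.$$
The rank of $P$ is $2H+2$ and there are at most $N^H$ partitions. By a Gaussian union bound, the last two terms are uniformly $o(N)$. □

### 3.6 Generic Targets

*Proof of Theorem 4.* Case (i) follows from Theorem 3 and Markov's inequality. In the other cases, apply Theorem 3 conditionally on $f$. It remains to prove the upper exponent $(H-1)/2$ for odd $H$. By absolute continuity, we may take the random coefficients uniform on a box, and average the expected count over them.

As $H$ is odd, every ordering has a flank. Fix one, owning cut $j$, and bound the other weights as in the proof of Theorem 3(a). We must save a factor $\sqrt N$ on this flank. We use the fact that, for $U$ with a bounded density and $0\le\delta\le N$,
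$$\mathbb E\min\Big\{1,\frac{C}{\delta|U|}\Big\}\le\frac{C'\log N}{1+\delta}.\tag{8}$$

In case (ii), $\bar\Delta_j$ and $\bar D_j$ are linear in the teacher's delta-slopes. Let $B$ be the largest modulus of a coefficient of $\bar\Delta_j$. For $\delta_j\ge4$, Lemma 3 applied to each hinge gives $|\bar D_j|\le CB/\delta_j$. Either $B=0$, or $\bar\Delta_j/B$ has a bounded density. By (8), the average of $w_j$ satisfies (6) with an extra factor $\log N$. The summation following (6), now with no piece charged, saves $\sqrt N$ up to logarithms.

In case (iii), let $L'$ be the length across cut $j$ from the flank. Since $f\in C^2$, we have $|\bar D_j|\le C(L+L')/N^2$. By (2), the coefficient of $\lambda$ in $\bar\Delta_j$ has modulus $|L^2-L'^2|/(6N^2)$. So the average of $w_j$ is at most
$$\frac1L+\frac{C\log N}{1+|L-L'|}.$$
If $f_0$ is affine, (2) gives this bound without averaging. Fix all lengths except those of the flank and the longest piece. Then $L-L'$ takes each value at most once, and the sum over $L$ is $O(\log^2N)$. □

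### 3.7 Affine Targets

*Proof of Theorem 5.* Subtract $f$. Let $W(\Pi)$ be the product of weights in Lemma 2, improved at every valley. Put $T=\log N$. By that lemma with $\nu=1$, requiring $G_p\le T^{1/4}$ for any of the pieces changes the probability of being critical by $o(1)W(\Pi)$. We call this *truncation*.

*Step 1: The dominant partitions.* Fix an ordering with $q+1$ free pieces, in the sense of Section 3.4. Each stretch between consecutive free pieces has one more valley than it has interior peaks. So either some valley in it charges a flank, or some peak in it is charged twice.

In both cases the stretch contains a valley and its shorter neighbour, of lengths $L\le L'$, with joint weight at most $1/(LL'^2)$. Choose one such *core* in each stretch. The sum of $1/(LL'^2)$ over $L\le L'$ converges. The $H-3q$ pieces that are neither free nor in a core each have weight at most $1/L$. Hence
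$$\sum_\Pi W(\Pi)\le CN^q(\log N)^{H-3q}\tag{9}$$
for this ordering. In particular $q\le k$, and only $q=k$ contributes to leading order.

Fix $M$. Call $\Pi$ *regular* if it consists of $k+1$ nonempty segments separated by $k$ pairs of pieces, where the paired pieces have length at most $M$ and all other pieces have length at least $T$. We repeat the summation in (9) for $q=k$ under each of three restrictions:

- A core piece is longer than $M$. This gains a factor $O(\log M/M)$.
- A free piece is shorter than $T$. This gains $O(T/N)$.
- One of the remaining pieces is shorter than $T$. This gains $O(\log T/\log N)$.

If none of these occurs, $\Pi$ is regular. So the irregular partitions have total weight at most $(C\log M/M+o(1))N^k(\log N)^r$.

Lemma 2 for the partition $(B,L,L',B)$, with $B\to\infty$, gives $p(L,L')\le C/(LL'^2)$ for $L\le L'$. By symmetry, $\gamma<\infty$. Labels near a tent with breakpoints at the three gap midpoints show that $p(2,2)>0$.

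*Step 2: At most two cuts.* Let $N/\log N\le n\le N$ and $h\le2$. We claim that, uniformly in $n$, the expected number of critical partitions of $n$ points with $h$ cuts and all lengths at least $T$ is $(c_h+o(1))(\log N)^h$, where
$$c_0=1,\qquad c_1=\frac{\sqrt3}{\pi},\qquad c_2=\frac3{2\pi^2}+\frac1{\sqrt3\pi}.$$
Every piece except the longest has weight at most $1/L$. Partitions with two lengths within a factor $T$ of each other are therefore negligible. Discard them, and truncate the longer neighbours in the two computations below.

For a flank of length $L$, condition (1) reads, up to signs,
$$|g_1+\kappa_Lg_2-o(1)|<\frac{|2\kappa_Lg_2-o(1)|}{2L},$$
where the $o(1)$ terms come from the neighbour and do not depend on $g$. Integrating first over $g_1$ gives the conditional probability
$$\frac{1+o(1)}{L}\cdot\frac{2\sqrt3}{2\pi}\int_{\mathbb R}|g|e^{-2g^2}dg=\frac{\sqrt3+o(1)}{2\pi L}.$$

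For a valley of length $L$ with shorter neighbour of length $A$, let $u,u'$ be the values of the neighbouring lines at the gap midpoints. Then $U=\sqrt A(u-u')$ is a centred Gaussian whose variance tends to $4$. As in Lemma 2, two crossings force the midpoint values of the valley's line to lie within $CT^{1/4}/(L\sqrt A)$ of $(u,u')$.

Throughout that square, both $|D_j|$ equal $(|U|+o(1))/(L\sqrt A)$. By (1), the admissible pairs of midpoint values have area $(|U|+o(1))^2/(L^2A)$. By (3), their density there is $(1+o(1))L/(4\sqrt3\pi)$. Averaging over $U$ gives the probability
$$\frac{1+o(1)}{\sqrt3\,\pi LA}.$$

For $h=1$ there are two orderings, each with one flank, which gives $c_1$. For $h=2$, four orderings have two flanks and two have a valley. In each, the reciprocal of the product of the two smaller lengths sums to $(\frac12+o(1))\log^2N$. So
$$c_2=\frac12\Big(4\cdot\frac{3}{4\pi^2}+\frac2{\sqrt3\pi}\Big),$$
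as claimed.

*Step 3: Factorization.* A regular partition consists of pairs $(L_i,L_i')$, $1\le i\le k$, and partitions $\Pi_0,\dots,\Pi_k$ of its segments. These have $r_0+\dots+r_k=r$ cuts in total, and they are critical independently.

Truncate within each segment. The lines next to each pair are then $O(T^{-1/4})$ on its outer gaps. Conditionally on the segments, the pairs therefore produce their three crossings independently, with probabilities $p(L_i,L_i')+o(1)$. For fixed $M$, this gives uniformly
$$\mathbb P(\Pi\text{ critical})=\prod_{i=1}^kp(L_i,L_i')\prod_{i=0}^k\mathbb P(\Pi_i\text{ critical})+o(1)\prod_{i=0}^kW(\Pi_i).$$

By (9), the weights $W(\Pi_i)$ for a segment of given length sum to $O(\log^{r_i}N)$. So the error terms are negligible, as are the partitions with a segment shorter than $N/\log N$. There are $(1+o(1))N^k/k!$ remaining choices of segment lengths. Put $\gamma_M=\sum_{L,L'\le M}p(L,L')$. By Step 2, the regular partitions contribute
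$$(1+o(1))\frac{(\gamma_MN)^k}{k!}(\log N)^r\sum_{r_0+\dots+r_k=r}\ \prod_{i=0}^kc_{r_i}.$$
For $r=0,1,2$, the last sum is respectively $1$, $(k+1)c_1$ and $(k+1)c_2+\binom{k+1}2c_1^2$. These are the stated constants. Letting $M\to\infty$ and using Step 1 proves the formula for the mean.

*Step 4: Concentration for $r=0$.* Let $S$ count the adjacent pairs of blocks of data, of lengths between $2$ and $M$, that give three crossings against the zero line. The law of large numbers for bounded, finitely dependent sequences gives $S/N\to\gamma_M$ in every $L^p$.

For a regular partition, the indicator of being critical differs with probability $o(1)$ from the product of the indicators of its $k$ pairs. The sum of these products is $S^k/k!+O_M(TN^{k-1})$. Together with Step 1, and letting $M\to\infty$, this gives $Z_H/N^k\to\gamma^k/k!$ in $L^1$. □
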